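# The Law of the Largest Deviation of a Learning Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

An explicit function $\Phi(l/h)$ is shown to bound, up to a factor tending to 1, the expected maximal difference between the error rates on two samples of size $l$. The bound holds for linear classifiers of VC-dimension $h$, and more generally for ample classes. The function has no free parameter, equals 1 up to $l=h$, and decreases like $2\sqrt{h/l}$. The same bound holds for every learning machine when $h$ is replaced by an effective dimension. For every value of $l/h$, machines are constructed that attain it asymptotically.

## 1 Introduction.

The capacity of a learning machine limits how much its error rates on two samples can differ. Let $f(x,\alpha)$, $\alpha\in\Lambda$, be a set of indicator functions of VC-dimension $h$. Let $\nu_1(\alpha)$ and $\nu_2(\alpha)$ be the frequencies of error on the two halves of a sample of $2l$ independent, identically distributed labeled examples. We study
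$$\xi_l=\sup_{\alpha\in\Lambda}\,(\nu_1(\alpha)-\nu_2(\alpha))$$
as a function of $\tau=l/h$. All suprema are assumed measurable.

The main theorem of (Vapnik, Levin and Le Cun, 1994) states that
$$E\{\xi_l\mid B_\delta\}\le\frac4\delta\left(\frac{\ln2\tau+1}{\tau}+\frac{1-\ln P(B_\delta)}{l}\right),\tag{1}$$
where $B_\delta$ is the event that the normalized deviation of the maximizing function exceeds $\delta$. Those authors used (1) for $\tau$ up to about 8. For larger $\tau$ they bounded $E\xi_l$, up to a smaller term, by
$$\sqrt{(\ln2\tau+1)/\tau}.\tag{2}$$
They joined the two regimes by a curve whose constants were fitted to experiments with linear classifiers.

Chaining removes the logarithm from (2) (Dudley, 1978; Talagrand, 1994; Haussler, 1995). It also gives the right order for relative deviations (Li, Long and Srinivasan, 2001) and for real-valued classes (Alon et al., 2026). Its constants are unspecified or too large to describe the curve at moderate $\tau$.

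More recently, suprema of random processes have been expressed through integrals of information quantities (Liu, 2025; Zadik, 2026; Liu and Zadik, 2026). The closest result to our method is in (Khribch and Chérief-Abdellatif, 2026). It bounds the correlation with a sub-Gaussian vector by $\sqrt2$ times an integral of the mutual information of a Gaussian channel. For random signs we prove an inequality of this type with the binary symmetric channel and the best constant, 1.

This leads to the function
$$\Phi(\tau)=\int_0^1\min\left\{1,\ \frac1{\tau\,(2-e^{H(t)})}\right\}dt,\qquad H(t)=-t\ln t-(1-t)\ln(1-t).\tag{3}$$
Section 2 shows that $\Phi(l/h)$ bounds the deviation of linear classifiers and of all other ample machines. Section 3 extends the bound to arbitrary machines through an effective dimension. Section 4 shows that $\Phi$ cannot be lowered at any point. The proofs are in the appendices.

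## 2 A Bound on the Maximum Deviation.

For $F\subset\{-1,1\}^n$, let $\mathrm{Sh}(F)$ be the family of sets of coordinates shattered by $F$. One always has $|F|\le|\mathrm{Sh}(F)|$ (Pajor, 1985).

**Definition.** The set $F$ is *ample* if $|F|=|\mathrm{Sh}(F)|$ (Lawrence, 1983; Bandelt et al., 2006). A machine is *ample of dimension $h$* if its dichotomies on every finite set of inputs are contained in an ample set of VC-dimension at most $h$.

Every maximum class is ample. These are the classes of VC-dimension $h$ with $\sum_{k\le h}\binom nk$ dichotomies on every $n$ inputs.

A linear classifier with $h$ parameters is ample of dimension $h$, whatever fixed preprocessing is used (Ben-David and Litman, 1998). To see this, let $z_1,\dots,z_n\in R^h$ be the preprocessed inputs. Choose one weight vector for each dichotomy, scaled so that its positive outputs exceed 1. A small perturbation puts the hyperplanes $\{\alpha:\alpha\cdot z_i=1\}$ in general position and leaves these vectors on the same sides. The cells of the perturbed arrangement form a maximum class.

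Put $\rho_l=(1-1/\sqrt{2l})^{-1}$. Appendix 1 proves the following.

**Theorem 1.** *Let the machine be ample of dimension $h$. For every distribution, every $l\ge1$ and every event $B$ of positive probability,*
$$E\{\xi_l\mid B\}\le\rho_l\,\Phi(l/h)+\sqrt{\frac{-\ln P(B)}{l}}.\tag{4}$$

The bound has three regimes.

**Case 1** ($\tau\le1$). Here $\Phi(\tau)=1$.

**Case 2** (moderate $\tau$). We have $\Phi(\tau)<1$ for every $\tau>1$. Table 1 compares the leading terms.

| $\tau$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| Bound (1), $\delta=2$ | 2.39 | 1.54 | 0.94 | 0.56 |
| Bound (2) | 1.09 | 0.88 | 0.69 | 0.53 |
| $\Phi(\tau)$ | 0.92 | 0.76 | 0.59 | 0.44 |

Table 1: Leading terms of the three bounds.

**Case 3** (large $\tau$). For $\tau\ge1$,
$$\Phi(\tau)\le\frac2{\sqrt\tau}-\frac1{2\tau},\qquad\text{and}\qquad\lim_{\tau\to\infty}\sqrt\tau\,\Phi(\tau)=2.\tag{5}$$

The proof also shows that the Rademacher average of an ample set of VC-dimension $h$ in $\{-1,1\}^n$ is at most $\Phi(n/2h)\le2\sqrt{2h/n}$. For large $\tau$ and small error frequencies, relative bounds such as (1) can be smaller than (4). We do not treat that regime.

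## 3 Effective Dimension.

We now measure a machine by the information that its dichotomies can carry through noise. For $\beta>0$ write
$$u=\tanh\beta,\qquad\psi(u)=\ln2-H\!\left(\tfrac{1-u}2\right),\qquad p=e^{\psi(u)}-1.$$
For a random vector $V\in\{-1,1\}^n$, let $Y_\beta$ be obtained by reversing each coordinate independently with probability $(1-u)/2$.

Given $2l$ inputs, maximize the mutual information $I(V;Y_\beta)$ over all laws of $V$ on the dichotomies that the machine realizes. Let $C_l(\beta)$ be the expectation of this maximum over the inputs. We compare it with
$$J_{n,h}(\beta)=\inf_{0<z\le1}\left\{h\ln\frac1z+n\ln(1+pz)\right\}.\tag{6}$$

**Definition.** The *effective dimension* $h^\star$, for the given input distribution and sample size, is the least real number $h^\star\ge0$ such that $C_l(\beta)\le J_{2l,h^\star}(\beta)$ for all $\beta>0$.

It exists because $C_l(\beta)\le2l\,\psi(u)=J_{2l,l}(\beta)$. We set $\Phi(\infty)=0$. Appendix 2 proves the following.

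**Theorem 2.** *For every machine and every distribution,*
$$E\xi_l\le\frac{\rho_l}{2l}\int_0^\infty C_l(\beta)\,\frac{d\beta}{\beta^2}\le\rho_l\,\Phi(l/h^\star),\tag{7}$$
*and (4) holds with $h^\star$ in place of $h$. An ample machine of dimension $h$ has $h^\star\le h$. An arbitrary machine of VC-dimension $h$ has $h^\star\le(2\ln2)\,h$.*

The last assertion comes from counting dichotomies on subsamples. For ample machines the factor $2\ln2$ is removed by an exact identity, which takes into account the distances between dichotomies.

## 4 The Exact Law.

Appendix 3 shows that the curve (3) is attained at every point.

**Theorem 3.** *For every $\tau>0$,*
$$\lim_{l\to\infty}\ \sup E\xi_l=\Phi(\tau),$$
*where the supremum is over all machines and distributions with $h^\star\le l/\tau$. The limit is unchanged if the VC-dimension is also required to be at most $l/\tau$.*

Thus $\Phi$ is the exact worst-case law in terms of the effective dimension. Moreover, no bound valid for all machines of a given VC-dimension can be asymptotically smaller than the bound of Theorem 1 at any ratio $l/h$.

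## 5 Conclusion

For linear classifiers and all ample machines, one function without free parameters bounds the expected maximal deviation over the whole range of sample sizes. In terms of the effective dimension, the same function is exact for arbitrary machines.

Two questions remain open. First, the machines of Theorem 3 are not shown to be ample, so the worst case among linear classifiers may lie below $\Phi$.

Second, we have not proved $h^\star\le h$ for every machine. The step that uses ampleness, Lemma 3 below, is false in general. The set $\{v\in\{0,1\}^4:v_1v_2=v_3v_4\}$ has VC-dimension 2. Take $\theta=2/5$ and give the weights 17, 35, 41, 65 to its vectors with 0, 1, 2, 4 ones. The left side of (14) then exceeds $3.83$, while the right side is $187/49<3.82$.

## 6 Appendix 1. Proof of Theorem 1.

We use three lemmas. The function $\psi$ is even, $\psi'=\operatorname{artanh}$, and $\psi(u)=\beta u-\ln\cosh\beta$. Hence $\psi(u)/\beta^2$ is the derivative of $\beta^{-1}\ln\cosh\beta$, and
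$$\int_0^\infty\psi(u)\,\beta^{-2}d\beta=1.\tag{8}$$

**Lemma 1.** *Let $\varepsilon$ be uniform on $\{-1,1\}^n$, and let $V\in\{-1,1\}^n$ depend on $\varepsilon$ arbitrarily. Then*
$$E\langle\varepsilon,V\rangle\le\int_0^\infty I(V;Y_\beta)\,\beta^{-2}d\beta.$$

Equality holds for $V=\varepsilon$.

*Proof.* We construct below functions $c_\beta(a,m)$ on $[-1,1]^2$, convex in $(a,m)$ and continuously differentiable in $\beta$, such that
$$0\le c_\beta(a,m)\le|um-a|,\qquad\beta^2\,\partial_\beta c_\beta(a,m)\ge\psi(um)-\psi(a).\tag{9}$$

Assume this for the moment. Fix $i$. Let $W_\beta$ consist of the coordinates of $Y_\beta$ before $i$ and the coordinates of $\varepsilon$ after $i$. Put
$$a_\beta=E(\varepsilon_i|W_\beta),\qquad m_\beta=E(V_i|W_\beta),\qquad d_i(\beta)=E\{\psi(um_\beta)-\psi(a_\beta)\}.$$
In terms of Shannon entropy, $d_i(\beta)=H(\varepsilon_i,W_\beta)-H(Y_{\beta,i},W_\beta)$. These differences telescope, as in (Csiszár and Körner, 1978):
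$$\sum_id_i(\beta)=H(\varepsilon)-H(Y_\beta)=n\psi(u)-I(V;Y_\beta).\tag{10}$$

For $\beta<\beta'$ we may generate $Y_\beta$ from $Y_{\beta'}$ by further independent reversals. Then $(a_\beta,m_\beta)=E\{(a_{\beta'},m_{\beta'})|W_\beta\}$. Jensen's inequality and (9) give
$$Ec_{\beta'}(a_{\beta'},m_{\beta'})\ge Ec_{\beta'}(a_\beta,m_\beta)\ge Ec_\beta(a_\beta,m_\beta)+\left(\frac1\beta-\frac1{\beta'}\right)d_i(\beta).$$
The function $d_i$ is continuous. Summing over finer and finer partitions of $[\beta_0,\beta_1]$, we obtain
$$\int_{\beta_0}^{\beta_1}d_i(\beta)\,\beta^{-2}d\beta\le Ec_{\beta_1}(a_{\beta_1},m_{\beta_1})\le E|V_i\tanh\beta_1-\varepsilon_i|.$$
The right side tends to $1-E\varepsilon_iV_i$ as $\beta_1\to\infty$. Sum over $i$, let $\beta_0\to0$ and $\beta_1\to\infty$, and use (8) and (10). This gives the lemma.

It remains to construct $c_\beta$. For $0\le r\le1$ put
$$x=\tanh((1-r)\beta),\qquad R=\ln\cosh\beta+\tfrac12\ln(1-x^2),$$
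$$b_{\beta,r}(a,m)=-ra+m\frac R\beta+(1-m)\left(\frac Ru-r\beta\right).$$
Let $b_\beta=\max_rb_{\beta,r}$ and $c_\beta(a,m)=b_\beta(a,m)+b_\beta(-a,-m)$. These are convex because each $b_{\beta,r}$ is affine. Differentiation gives $\partial_rb_{\beta,r}=A(x)-a$ and $\beta^2\partial_\beta b_{\beta,r}=N(x)$, where
$$A(x)=mx-(1-m)\beta\left(1-\frac xu\right),$$
$$N(x)=m(\psi(u)-\psi(x))+(1-m)\left(\beta\left(1-\frac xu\right)\operatorname{artanh}x-\frac{\beta^2R}{\sinh^2\beta}\right).$$

The function $A$ is affine with slope $A'\ge1$. Also $A(u)=um$ and $A(0)\le0$. Hence $b_{\beta,r}$ is strictly concave in $r$, with value 0 and slope $um-a$ at $r=0$. This proves the first part of (9).

The maximizing $r$ is unique, so $b_\beta$ is continuously differentiable in $\beta$, and $\beta^2\partial_\beta b_\beta=N(x)$ at the maximizer. If $a\ge um$, then $r=0$ and this derivative vanishes. If $a<um$, then either $A(x)=a$, or $x=0$ and $a<A(0)\le0$. In both cases $\psi(a)\ge\psi(A(x))$. The second part of (9) therefore follows if
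$$g(x)=N(x)+\psi(A(x))-\psi(um)\ge0$$
whenever $0\le x\le u$ and $A(x)\ge-1$.

For $m=1$ the function $g$ vanishes identically. Let $m<1$. Since $g(u)=0$, it suffices to show $g'\le0$. Put
$$\lambda=\lambda(\beta)=\coth\beta-\frac1\beta,\qquad\kappa=\coth\beta-\frac\beta{\sinh^2\beta}.$$
The function $\lambda(\cdot)$ is odd and increasing, $0<\lambda<1$, and $\kappa\ge\lambda$. Direct calculation gives
$$g'(x)=(1-m)\beta\,\frac{1-\kappa x}{1-x^2}-A'\cdot(\operatorname{artanh}x-\operatorname{artanh}A(x)),$$
$$x-A(x)=(1-m)\beta(1-\lambda x)>0,\qquad A'\cdot(x-A(x))=(1-m)\beta(1-\lambda A(x)).$$
So we must prove, for $-1<y\le u$ and $\max(y,0)\le x\le u$, that
$$(1-\lambda y)(1-x^2)\,\frac{\operatorname{artanh}x-\operatorname{artanh}y}{x-y}\ge1-\kappa x.\tag{11}$$

The divided difference equals $\frac12\int_{-1}^1(1-sx)^{-1}(1-sy)^{-1}ds$. The function $(1-x^2)/(1-sx)$ has second derivative $-2(1-s^2)/(1-sx)^3\le0$. Thus the left side of (11) is concave in $x$, and only the endpoints need checking.

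- At $x=0$, with $y\le0$, both $1-\lambda y$ and $(\operatorname{artanh}y)/y$ are at least 1.
- At $x=y\ge0$, the inequality reads $1-\lambda y\ge1-\kappa y$.
- At $x=u>y$, put $\gamma=\operatorname{artanh}y$. The inequality reads $(1-\lambda y)(\beta-\gamma)\ge\beta(1-y/u)$. The difference of its two sides is $y\gamma(\lambda(\beta)-\lambda(\gamma))\ge0$.

This completes the proof. ∎

Now fix $\beta$ and put $\theta=2e^{-\psi(u)}-1\in(0,1)$, so that $p=(1-\theta)/(1+\theta)$. With $d$ the Hamming distance, define
$$Q(w)=\sum_{f,g\in F}w(f)w(g)\,\theta^{d(f,g)},\qquad D(F)=\max_{w\ge0,\ w\ne0}\frac{(\sum_fw(f))^2}{Q(w)}.$$
The number $D(F)$ is the maximum diversity of $F$ (Meckes, 2015). If a random set $T$ contains each coordinate independently with probability $1-\theta$, then $\theta^{d(f,g)}=P(f_T=g_T)$. Therefore
$$Q(w)=E\sum_\Gamma w(\Gamma)^2,\tag{12}$$
where $\Gamma$ runs over the *cells* of $T$, that is, the classes of vectors that agree on $T$. In particular $Q$ is positive semidefinite.

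**Lemma 2.** *If $V$ takes values in $F$, then $I(V;Y_\beta)\le\ln D(F)$.*

*Proof.* Write $\pi(y|b)=(1+uby)/2$ for $b,y=\pm1$. The entropy of $\pi(\cdot|b)$ is $\ln(1+\theta)$. We first prove an inequality for four numbers $A_{b,y}\ge0$. With $\tilde A_b=\sqrt{1+\theta}\,\prod_yA_{b,y}^{\pi(y|b)}$, it states that
$$\tilde A_+^2+\tilde A_-^2+2\theta\tilde A_+\tilde A_-\le\sum_y(A_{+,y}+A_{-,y})^2.\tag{13}$$

By continuity and symmetry, assume that the numbers are positive and $\tilde A_+/\tilde A_-=e^s$ with $s\ge0$. Let $b$ be a random sign with mean $m=\sinh s/(\cosh s+\theta)$, and draw $y$ from $\pi(\cdot|b)$. Two applications of the Gibbs variational inequality give
$$\ln\sum_y\Big(\sum_bA_{b,y}\Big)^2\ge H(y)+2H(b|y)+2E\ln A_{b,y}=2H(b)-I(b;y)+\ln(\tilde A_+\tilde A_-)+ms.$$
Here $H(b)=\ln2-\psi(m)$ and $I(b;y)=\psi(u)-\psi(um)$. Subtracting the logarithm of the left side of (13), we are left to show that
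$$G(m)=\psi(um)-2\psi(m)+ms-\ln\frac{\cosh s+\theta}{1+\theta}\ge0.$$

As $s$ increases from 0 to $\infty$, $m$ increases from 0 to 1, and $G$ vanishes at both ends. Moreover $G'(m)=u\operatorname{artanh}(um)-t$, where
$$t=2\operatorname{artanh}m-s=\ln\frac{e^s+\theta}{1+\theta e^s}.$$
The variable $t$ increases with $s$, and $m=\sinh t/(\cosh t-\theta)$. Thus $G'$ has the sign of
$$\theta-\cosh t+u\sinh t\coth(t/u).$$
The derivative of this expression in $t$ is $-\cosh t\,\coth^2(t/u)\,(\tanh t-u\tanh(t/u))$, which is at most 0 by concavity of $\tanh$. So $G$ first increases and then decreases. Hence $G\ge0$, and (13) holds.

Write $Y=Y_\beta$, and let $Q_k$ be defined like $Q$ with the distance in the first $k$ coordinates. We show by induction that for every law $\mu$ of $V$ there is $w\ge0$, with the same support as $\mu$, such that
$$Q_k(w)\le1,\qquad2E\ln\frac{w(V)}{\mu(V)}\ge I(V;Y_1,\dots,Y_k).$$

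For $k=0$ take $w=\mu$. For $k\ge1$, let $\mu_y$ be the law of $V$ given $Y_k=y$, and let $w_y$ be the function supplied for $\mu_y$ at step $k-1$. Put
$$v_y=\sqrt{P(Y_k=y)}\;w_y,\qquad w(f)=\sqrt{1+\theta}\,\prod_yv_y(f)^{\pi(y|f_k)}.$$
Since $\ln(1+\theta)-H(Y_k)=-I(V;Y_k)$, we have
$$2E\ln\frac{w(V)}{\mu(V)}=I(V;Y_k)+2E\ln\frac{w_{Y_k}(V)}{\mu_{Y_k}(V)}\ge I(V;Y_1,\dots,Y_k).$$

Let $\Gamma$ be a cell of $T\cap\{1,\dots,k-1\}$, and let $\Gamma_b$ be its part with $f_k=b$. With $A_{b,y}=v_y(\Gamma_b)$, Hölder's inequality gives $w(\Gamma_b)\le\tilde A_b$. By (12) and (13),
$$Q_k(w)=E\sum_\Gamma\big(w(\Gamma_+)^2+w(\Gamma_-)^2+2\theta w(\Gamma_+)w(\Gamma_-)\big)\le\sum_yQ_{k-1}(v_y)\le1.$$
This completes the induction. For $k=n$, Jensen's inequality gives $I(V;Y)\le2\ln\sum_fw(f)\le\ln D(F)$. ∎

The next proof computes the magnitude of an ample set. Analogous formulas are known for $\ell_1$-convex bodies (Leinster and Meckes, 2017).

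**Lemma 3.** *If $F$ is nonempty and ample, then*
$$D(F)\le\sum_{S\in\mathrm{Sh}(F)}p^{|S|}.\tag{14}$$

*Proof.* We recall two standard facts with their proofs. Fix a coordinate $i$, and let $F_+,F_-$ be the two halves of $F$ with that coordinate deleted. Pajor's inequality gives
$$|F|\le|\mathrm{Sh}(F_+)|+|\mathrm{Sh}(F_-)|\le|\mathrm{Sh}(F)|,$$
$$|F|\le|\mathrm{Sh}(F_+\cup F_-)|+|\mathrm{Sh}(F_+\cap F_-)|\le|\mathrm{Sh}(F)|.$$
Equality holds throughout. By the first line, the halves of $F$, and hence all its cells, are ample. By the second, $F_+\cap F_-$ is ample and shatters exactly those $S\not\ni i$ for which $S\cup\{i\}\in\mathrm{Sh}(F)$.

Iterating the second fact, the number of subcubes $K\subset F$ with a given set of free coordinates equals the number of shattered sets containing those coordinates. Therefore
$$\sum_{K\subset F}z^{\dim K}=\sum_{S\in\mathrm{Sh}(F)}(1+z)^{|S|}.\tag{15}$$

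Define the signed weight $w_0=\sum_{K\subset F}\left(-\frac\theta{1+\theta}\right)^{\dim K}\mathbf 1_K$. For $f\in F$, let $\Gamma_T(f)$ be its cell. Then
$$\sum_gw_0(g)\theta^{d(f,g)}=\sum_{K\subset F}(-1)^{\dim K}\theta^{\dim K+d(f,K)}=E\sum_{K\subset\Gamma_T(f)}(-1)^{\dim K}=1,$$
by (15) applied to the cell with $z=-1$. So the inner product of any $w$ with $w_0$, in the form $Q$, is $\sum_fw(f)$. The Cauchy–Schwarz inequality gives $D(F)\le Q(w_0)=\sum_fw_0(f)$. By (15) with $z=-2\theta/(1+\theta)$, this is the right side of (14). ∎

We now prove the theorem. Put $n=2l$.

First we allow for repeated inputs. If a coordinate of an ample set $F$ is duplicated, add the vectors $(g,+,-)$ with $g\in F_+\cap F_-$. Deleting either copy returns $F$, and the two copies are not shattered together. The enlarged set has $|F|+|F_+\cap F_-|$ members and as many shattered sets, so it is ample with the same VC-dimension.

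Lemmas 2 and 3 now show, for every sample and every $V$ supported on its dichotomies, that
$$I(V;Y_\beta)\le\ln\sum_{k\le h}\binom nkp^k\le J_{n,h}(\beta).\tag{16}$$

Put $q=1-e^{-\psi(u)}$. The infimum in (6) is attained at $z=1$ if $nq\le h$, and at $z=h/((n-h)p)$ otherwise. Hence
$$\frac{dJ_{n,h}}{d\psi}=\min(n,\ h/q).\tag{17}$$
We have $d\psi=\beta\,du$ and $2q=2-e^{H((1-u)/2)}$. Integration by parts gives
$$\int_0^\infty J_{n,h}(\beta)\,\frac{d\beta}{\beta^2}=\int_0^1\min(n,\ h/q)\,du=n\,\Phi\!\left(\frac n{2h}\right).\tag{18}$$
The inequality in (5) follows from $1/q\le1/\psi(u)+1\le2/u^2+1$. The limit follows from $q\sim u^2/2$ as $u\to0$.

Let $F$ be the set of error vectors on the sample, with $+1$ for an error and $-1$ otherwise. It is obtained from the set of dichotomies by reversing fixed coordinates, which does not affect (16). By exchangeability,
$$E\xi_l=\frac1nE\max_{f\in F}\langle\sigma,f\rangle,$$
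where $\sigma$ is an independent uniform sign vector with sum zero.

Generate $\sigma$ from a uniform $\varepsilon$ by reversing $|\sum\varepsilon_i|/2$ randomly chosen coordinates of the majority sign. By symmetry,
$$E(\varepsilon|\sigma)=\Big(1-\tfrac1nE\big|\textstyle\sum\varepsilon_i\big|\Big)\sigma,$$
and the coefficient is at least $1/\rho_l$. Jensen's inequality gives
$$E\xi_l\le\frac{\rho_l}nE\max_{f\in F}\langle\varepsilon,f\rangle.\tag{19}$$
Apply Lemma 1 to a maximizer, conditionally on the sample. With (16) and (18), this yields $E\xi_l\le\rho_l\Phi(l/h)$.

Finally, changing one example changes $\xi_l$ by at most $1/l$. The bounded differences inequality gives $\ln Ee^{t(\xi_l-E\xi_l)}\le t^2/4l$. Hence, for $t>0$,
$$E\{\xi_l|B\}-E\xi_l\le\frac t{4l}-\frac{\ln P(B)}t.$$
Minimizing over $t$ proves (4). ∎

## 7 Appendix 2. Proof of Theorem 2.

Lemma 1, formulas (18) and (19), and the last step of Appendix 1 do not use ampleness. They give (7) and the conditional bound. For ample machines, (16) gives $h^\star\le h$.

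For an arbitrary machine we use the known comparison between the symmetric and erasure channels (Nair, 2010). The Taylor coefficients of $\psi$ are nonnegative and sum to $\ln2$. Chebyshev's sum inequality therefore gives $\psi(um)\ge\psi(u)\psi(m)/\ln2$. Equivalently, for any law of a sign $V_i$,
$$I(V_i;Y_{\beta,i})\le\frac{\psi(u)}{\ln2}H(V_i).$$
The right side is the information obtained by revealing $V_i$ with probability $\psi(u)/\ln2$.

Replace the noisy coordinates by such observations one at a time, applying this inequality conditionally on the other observations. The information about $V$ does not decrease. On $k$ revealed coordinates there are at most $\sum_{j\le h}\binom kj\le z^{-h}(1+z)^k$ dichotomies, for $0<z\le1$. Thus, with $n=2l$,
$$C_l(\beta)\le G_h\!\left(\frac{n\psi(u)}{\ln2}\right),\qquad G_h(k)=\inf_{0<z\le1}\left\{h\ln\frac1z+k\ln(1+z)\right\}.$$

We have $G_h'(k)=\ln2$ for $k\le2h$, and $G_h'(k)=-\ln(1-h/k)\le(2\ln2)h/k$ for $k>2h$. Since $q\le\psi(u)$, the derivative of the bound with respect to $\psi$ is at most $\min(n,(2\ln2)h/q)$. The bound vanishes at $\psi=0$, so (17) gives $C_l\le J_{n,(2\ln2)h}$. ∎

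## 8 Appendix 3. Proof of Theorem 3.

The upper bound follows from Theorem 2. For the lower bound we build a machine in layers. Each layer chooses one of many random subsets of the inputs, called masks, and fixes the output on it.

The choice of a mask is a random covering argument (Shannon, 1959), and the layers resemble the hierarchical model of (Derrida, 1985). Random families with small intersections were used to control the VC-dimension in (Komlós, Pach and Woeginger, 1992). Here each layer acts on blocks much smaller than those of the layer above. This prevents the VC-dimensions of the layers from adding up.

We use labels $\pm1$. On a set of $Lh$ points, a *$(k_+,k_-)$-sample* gives each point independently the label $\pm1$ with probability $k_\pm/L$, and otherwise no label. For a class $F$ on this set, let $e(F;k_+,k_-)$ be the expected least number of errors on such a sample, divided by $h$. Write $\mathrm{kl}$ for the relative entropy of two Bernoulli laws.

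Let $F_0$ be a class on $Lh_0$ points. Take $K$ disjoint copies of these points, called blocks, and put $h=Kh_0$. Fix $0<\gamma<1$ and a sign $b$. Draw $\lfloor(1-\gamma)^{-h}\rfloor$ independent masks, each containing every point independently with probability $\gamma$. Let $F$ consist of the functions that equal $b$ on one of the masks and, outside that mask, agree on each block with some member of $F_0$.

**Lemma 4.** *Suppose that $F_0$ has VC-dimension at most $d_0$, where $d_0\ge h_0$ is an integer. Let $\sigma_\pm\in[0,1)$ satisfy*
$$\Delta=k_+\mathrm{kl}(\sigma_+\|\gamma)+k_-\mathrm{kl}(\sigma_-\|\gamma)<-\ln(1-\gamma).\tag{20}$$
*With probability tending to 1 as $K\to\infty$, the class $F$ has VC-dimension at most $K(d_0+1)$, and*
$$e(F;k_+,k_-)\le\sigma_{-b}k_{-b}+e\big(F_0;(1-\sigma_+)k_+,(1-\sigma_-)k_-\big)+o(1).\tag{21}$$

*Proof.* The probability that some $r$ masks together leave at least $K(d_0+\frac12)$ points uncovered is at most
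$$(1-\gamma)^{-rh}\,2^{Lh}\,(1-\gamma)^{rK(d_0+1/2)}\le\big(2^{Lh_0}(1-\gamma)^{r/2}\big)^K.$$
Fix $r$, independent of $K$, so that this tends to 0. Suppose that no such $r$ masks exist.

Let $S$ be any set of $K(d_0+1)$ points. Call a mask *exceptional* if its intersection with $S$ is empty or lies in one block. Any $r$ exceptional masks would leave at least $|S|-rLh_0$ points uncovered. So for large $K$ there are fewer than $r$ of them.

At least $K/(Lh_0)$ blocks contain more than $d_0$ points of $S$. For large $K$ we can therefore choose such a block $X'$ for which no exceptional mask meets $S\cap X'$. Label $S\setminus X'$ by $-b$, and label $S\cap X'$ by a pattern that $F_0$ does not realize.

A function of $F$ with these labels must use a mask that avoids $S\setminus X'$. That mask is exceptional, so it also avoids $S\cap X'$. The function then agrees on $S\cap X'$ with a member of $F_0$, which is impossible. Hence $S$ is not shattered.

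For (21), draw a sample and then an auxiliary mask. This mask contains points labeled $\pm1$ with probability $\sigma_\pm$ and unlabeled points with probability $\gamma$, independently. Two quantities are sums of independent, identically distributed, bounded terms over the blocks:

- The least number of errors achievable with this mask. Its mean is $h$ times the main term of (21).
- The log-likelihood ratio of the auxiliary law to the original law of a mask. Its mean is $h\Delta$.

Fix $\epsilon>0$ with $\Delta+\epsilon<-\ln(1-\gamma)$. Outside a set of samples of probability $o(1)$, both quantities are within $\epsilon h$ of these means with conditional probability at least $1/2$. For such a sample, a mask drawn from the original law achieves the same error bound with probability at least $\frac12e^{-h(\Delta+\epsilon)}$. One of our masks therefore achieves it with probability tending to 1.

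The number of errors never exceeds $Lh$. Markov's inequality over the masks, and the freedom to choose $\epsilon$ small, give (21). ∎

**Choice of the layers.** Fix $\tau>0$ and $0<\eta<1/3$. For $k>0$, let $t(k)$ be the least $t\in[0,\frac12]$ such that $k(2-e^{H(t)})\le1-\eta$. The set of all $t\in[0,1]$ satisfying this inequality has measure $1-2t(k)$. By Fubini's theorem,
$$1-\frac2\tau\int_0^\tau t(k)\,dk=\Phi\!\left(\frac\tau{1-\eta}\right).\tag{22}$$

Start from $(k_+,k_-)=(\tau,\tau)$. At a state $(k,k)$, put $t=t(k)$ and
$$\sigma'=\gamma(1-t)e^{H(t)},\qquad\sigma''=\gamma te^{H(t)}.$$
Use a layer with $b=+1$ and then a layer with $b=-1$, each with $\sigma_b=\sigma'$ and $\sigma_{-b}=\sigma''$. Uniformly in $t$,
$$\mathrm{kl}(\sigma'\|\gamma)+\mathrm{kl}(\sigma''\|\gamma)=\gamma(2-e^{H(t)})+O(\gamma^2).$$
Thus (20) holds in both layers when $\gamma$ is small. The new state is $(k',k')$, where $k'=k(1-\sigma')(1-\sigma'')\le ke^{-\gamma}$. The two layers contribute to (21) at most
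$$2k\sigma''=2t(k)(k-k')(1+O(\gamma)).$$

Take an even number $M$ of layers with $\tau e^{-\gamma M/2}\le\eta$. Since $t(k)$ is monotone, the contributions sum to at most $2\int_0^\tau t(k)dk+\eta$ when $\gamma$ is small. Take $\gamma$, and then $\zeta>0$, small enough that also
$$-\ln(1-\gamma)+3\tau M\zeta\le\eta^2/4.\tag{23}$$
Next choose an integer $L\ge\max(2\tau,4\tau^2/\eta)$ with $2\zeta^2L>-M\ln(1-\gamma)$, and an integer $h_0\ge M/\eta$.

Build the layers in reverse order, starting from a single function on $Lh_0$ points and $d_0=h_0$. At each step apply Lemma 4 with $K$ sufficiently large. The last $K$ may be any large integer. So for all large $l$ we obtain a class $F$ on $Lh$ points, with $l/h\to\tau$.

Each layer raises the ratio of the dimension bound to $h$ by at most $1/h_0$. The VC-dimension of $F$ is therefore at most $(1+\eta)h$. The single function at the bottom contributes at most $2\eta$ to the error. Making the terms $o(1)$ sum to at most $\eta$, we get
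$$e(F;\tau,\tau)\le2\int_0^\tau t(k)\,dk+4\eta.\tag{24}$$

**The deviation.** Let the inputs be uniform on the $Lh$ points and the labels independent and fair. Reverse the labels of the first half, as in (Vapnik, Levin and Le Cun, 1994). Then $l(1-\xi_l)$ is the least number of errors on $2l$ fairly labeled examples.

Replacing $2l$ by a Poisson variable with mean $2\tau h$ changes the expected number of errors by $o(h)$. The points drawn more than once then carry at most $4\tau^2h/L\le\eta h$ examples on average. The points drawn exactly once can be coupled to a subset of a $(\tau,\tau)$-sample. By (22) and (24),
$$\liminf_{l\to\infty}E\xi_l\ge\Phi\!\left(\frac\tau{1-\eta}\right)-\frac{5\eta}\tau.\tag{25}$$

**The effective dimension.** Put $z_j=(1-\gamma)^j$ for $0\le j\le M$. Fixing all the masks used in the top $j$ layers covers $F$ by at most $z_j^{-h}$ subcubes.

We may require that in each of these subcubes a fraction at most $z_j+j\zeta$ of the points is free. Indeed, when a layer is added, a given set $U$ of free points and a given mask $A$ satisfy
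$$|U\setminus A|\le(1-\gamma)|U|+\zeta Lh$$
except with probability $e^{-2\zeta^2Lh}$, by Hoeffding's inequality. There are at most $M(1-\gamma)^{-Mh}$ pairs to consider. By the choice of $L$, all these inequalities hold with probability tending to 1, together with the conclusions of Lemma 4.

Put $n=2l$. Suppose that $s_1,s_2,\dots$ of the $n$ inputs are free in the respective subcubes. Conditioning on the index of a subcube containing $V$ and using the Gibbs inequality gives
$$I(V;Y_\beta)\le\ln\sum_ie^{\psi(u)s_i}.$$
Averaging over the inputs and using Jensen's inequality,
$$C_l(\beta)\le\min_{0\le j\le M}\left\{h\ln\frac1{z_j}+n\ln\big(1+p(z_j+M\zeta)\big)\right\}.$$
For large $l$ we have $n\le3\tau h$. The minimizer in (6) is then at least $\min(1,1/(3\tau))\ge z_M$. Rounding it down to some $z_j$ and using (23), we find
$$C_l(\beta)\le J_{n,h}(\beta)+\eta^2h/4.$$

Let $h'=(1+\eta)h$. If $nq\le h'$, then $C_l(\beta)\le n\psi(u)=J_{n,h'}(\beta)$. If $nq>h'$, the minimizer of $J_{n,s}$ is at most $s/h'$ for $h\le s\le h'$. Differentiating (6) with respect to the dimension then gives
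$$J_{n,h'}(\beta)-J_{n,h}(\beta)\ge\int_h^{h'}\ln\frac{h'}s\,ds\ge\frac{(h'-h)^2}{2h'}\ge\frac{\eta^2h}4.$$
In both cases $C_l(\beta)\le J_{n,h'}(\beta)$, so $h^\star\le(1+\eta)h$.

Finally, apply the construction with $(1+2\eta)\tau$ in place of $\tau$. For large $l$, both the VC-dimension and $h^\star$ are at most $l/\tau$. Letting $\eta\to0$ in (25) and using the continuity of $\Phi$ proves the theorem. ∎
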